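# A SHORT PROOF OF THE WEAK-TO-STRONG CONVERGENCE PRINCIPLE IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauschke and Combettes proved that a coherent sequence of operators of class $\mathfrak T$ with a common fixed point generates a weakly convergent Fejér-monotone method and a strongly convergent Haugazeau method. Without a common fixed point, the latter stops or diverges to infinity. We give a short proof of the whole theorem. For the Fejér-monotone method we keep the classical argument. For the Haugazeau method, one inequality, evaluated at the next iterate and at one weak cluster point, yields the result. Neither weak convergence of the orbit nor the Kadec–Klee property is needed.

**AMS subject classification.** Primary: 47J25; secondary: 47H09, 65K10, 90C25.

**Key words.** Best approximation, coherence, Fejér-monotonicity, fixed point, Haugazeau's method, strong convergence.

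## 1 Introduction

The setting of this note is a real Hilbert space $\mathcal H$, whose scalar product and norm are written $\langle\cdot\mid\cdot\rangle$ and $\|\cdot\|$. Periodic projections onto finitely many intersecting closed convex sets converge weakly by a 1965 theorem of Bregman [6], and Hundal [13] showed that they need not converge strongly. In 1968, Haugazeau [12] obtained strong convergence by projecting the starting point, at each step, onto the intersection of two sets of the form

$$H(x,y)=\{u\in\mathcal H\mid\langle u-y\mid x-y\rangle\le0\}.\tag{1.1}$$

Bauschke and Combettes [3, Thm. 4.2] turned this device into a general principle, restated as Theorem 4.2 below. Related results appear in [10] and [18], and a recent account is [11, Sec. 4].

The usual proof of strong convergence begins with the projection $p$ of the starting point $x_0$ onto the solution set $F$ and with the bound

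$$\|x_n-x_0\|\le\|p-x_0\|.\tag{1.2}$$

One shows that every weak cluster point equals $p$, deduces weak convergence, and upgrades it by the Kadec–Klee property (weak convergence and convergence of the norms imply strong convergence). This route is taken in [3, Thm. 3.5], in [1, Prop. 2.1], and, in 2026, in [14, Thm. 3.1]. It is isolated as a lemma in [15]. The case $F=\varnothing$ receives a separate argument in [3].

Our aim is to remove these steps. The proofs in [1], [3], and [14] already contain an estimate whose role is to make the steps square summable. We observe that the same estimate, with a weak cluster point in place of the next iterate, proves strong convergence and identifies the limit.

The estimate itself is not new. Pang [17, Thm. 4.8] uses it at $p$ to obtain rates in Euclidean spaces, and Beck and Sabach [5] use an estimate of the same kind for a related method. The closest argument known to us is that of Bauschke, Chen, and Wang [2, Lem. 1.2 and Thm. 2.3], who avoid the Kadec–Klee property for a different algorithm. Their method retains all past half-spaces, so the estimate applies to any two iterates and bounded orbits are Cauchy sequences. Haugazeau's sets need not be nested. However, a cluster point in $F$ belongs to all of them, and it can take the place of the later iterates.

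Sections 2 and 3 present the two algorithms, with one inequality for each. Section 4 proves the principle and compares the proof with earlier ones. Section 5 shows that the argument for the Haugazeau method works under a weaker hypothesis.

We write $\operatorname{Fix}T$ for the fixed point set of $T$, $\to$ and $\rightharpoonup$ for strong and weak convergence, and $P_Cx$ for the point of $C$ nearest to $x$ when there is exactly one. A weak cluster point is the weak limit of a subsequence. The proof of the principle relies on two textbook facts.

- If $C$ is nonempty, closed, and convex, then $P_Cx$ exists and
$$C\subset H(x,P_Cx).\tag{1.3}$$
- Every sequence in a closed ball has a weak cluster point in that ball. In particular, a bounded sequence with at most one weak cluster point converges weakly.

## 2 The Fejér-monotone method

**Definition 2.1** *An operator $T\colon\mathcal H\to\mathcal H$, defined everywhere, belongs to the class $\mathfrak T$ if $\operatorname{Fix}T\subset H(x,Tx)$ for every $x\in\mathcal H$.*

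From now on, $(T_n)_{n\ge0}$ is a sequence in $\mathfrak T$ and $F=\bigcap_{n\ge0}\operatorname{Fix}T_n$. It does not matter whether the operators are given in advance or selected along the orbit.

**Algorithm 2.2** *Fix $x_0\in\mathcal H$ and $\varepsilon\in\,]0,1]$. For every $n\ge0$, put $x_{n+1}=x_n+(2-\varepsilon)(T_nx_n-x_n)$.*

**Proposition 2.3** *In Algorithm 2.2, for every $z\in F$ and every $n\ge0$,*

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\varepsilon(2-\varepsilon)\|T_nx_n-x_n\|^2.\tag{2.1}$$

*Proof.* Put $d=T_nx_n-x_n$. The inclusion $z\in H(x_n,T_nx_n)$ reads $\langle x_n-z\mid d\rangle\le-\|d\|^2$. Insert this into the expansion of $\|(x_n-z)+(2-\varepsilon)d\|^2$. □

## 3 The Haugazeau method

**Algorithm 3.1** *Fix $x_0\in\mathcal H$. Once $x_n$ is known, put*

$$C_n=H(x_0,x_n)\cap H(x_n,T_nx_n).\tag{3.1}$$

*Stop if $C_n=\varnothing$. Otherwise put $x_{n+1}=P_{C_n}x_0$.*

The principle is stated in [3] for the following closed form of this algorithm, which is due to Haugazeau [12] (see [4, Cor. 28.21] for a published proof). Put $a=x_n-x_0$, $b=T_nx_n-x_n$, $\chi=\langle a\mid b\rangle$, $\mu=\|a\|^2$, $\nu=\|b\|^2$, and $\rho=\mu\nu-\chi^2$. Then $C_n=\varnothing$ exactly when $\rho=0$ and $\chi<0$, and otherwise

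$$P_{C_n}x_0=\begin{cases}x_n+b&\text{if }\rho=0\text{ and }\chi\ge0,\\ x_0+(1+\chi/\nu)b&\text{if }\rho>0\text{ and }\chi\nu\ge\rho,\\ x_n+(\nu/\rho)(\mu b-\chi a)&\text{if }\rho>0\text{ and }\chi\nu<\rho.\end{cases}\tag{3.2}$$

The two forms thus have the same orbits. Formula (3.2), which is also quoted without proof in [3], plays no further role.

**Proposition 3.2** *Suppose that Algorithm 3.1 reaches $x_n$, and put $r_n=\|x_n-x_0\|$. Then $F\subset C_n$ and*

$$(\forall u\in C_n)\quad\|T_nx_n-x_n\|^2\le\|u-x_n\|^2\le\|u-x_0\|^2-r_n^2.\tag{3.3}$$

*Proof.* Definition 2.1 gives $F\subset H(x_n,T_nx_n)$. Moreover, $H(x_0,x_0)=\mathcal H$ and, for $n\ge1$, (1.3) gives $C_{n-1}\subset H(x_0,x_n)$. Hence $F\subset C_n$ by induction.

Expanding $\|(u-y)-(x-y)\|^2$ shows that $u\in H(x,y)$ if and only if $\|u-y\|^2+\|y-x\|^2\le\|u-x\|^2$. Applied to the two sets in (3.1), this gives the two inequalities in (3.3). □

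## 4 The convergence principle

**Definition 4.1** [3, Def. 4.1] *The sequence $(T_n)_{n\ge0}$ is* coherent *if $F$ contains all weak cluster points of every bounded sequence $(y_n)_{n\ge0}$ such that*

$$\sum_{n\ge0}\|y_{n+1}-y_n\|^2<+\infty\quad\text{and}\quad\sum_{n\ge0}\|T_ny_n-y_n\|^2<+\infty.\tag{4.1}$$

**Theorem 4.2** (Bauschke and Combettes [3]) *Let $(T_n)_{n\ge0}$ be a coherent sequence in $\mathfrak T$ with common fixed point set $F$.*

(i) *When $F\ne\varnothing$, each orbit of Algorithm 2.2 has a weak limit, which belongs to $F$.*

(ii) *Each orbit of Algorithm 3.1 falls under exactly one of the following cases:*

- (a) *$F\ne\varnothing$, the orbit is infinite, and $x_n\to P_Fx_0$.*
- (b) *$F=\varnothing$, the orbit is infinite, and $\|x_n\|\to+\infty$.*
- (c) *$F=\varnothing$ and the algorithm stops.*

*Proof.* (i): This is the classical argument of Browder [9] and Opial [16]. By (2.1), $(\|x_n-z\|)_{n\ge0}$ converges for every $z\in F$, and $\sum_{n\ge0}\|T_nx_n-x_n\|^2<+\infty$. Since $x_{n+1}-x_n=(2-\varepsilon)(T_nx_n-x_n)$, the orbit is a bounded sequence satisfying (4.1). Its weak cluster points therefore lie in $F$. If $z$ and $z'$ are two of them, then

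$$2\langle x_n\mid z-z'\rangle=\|x_n-z'\|^2-\|x_n-z\|^2+\|z\|^2-\|z'\|^2$$

converges. Thus $\langle z\mid z-z'\rangle=\langle z'\mid z-z'\rangle$, so $z=z'$ and $x_n\rightharpoonup z$.

(ii): The three cases exclude one another. If the algorithm stops at step $n$, then $F\subset C_n=\varnothing$, which is (c). Otherwise, (3.3) with $u=x_{n+1}$ gives

$$\|T_nx_n-x_n\|^2\le\|x_{n+1}-x_n\|^2\le r_{n+1}^2-r_n^2,\tag{4.2}$$

so $r_n$ increases to some $r\in[0,+\infty]$.

If $r=+\infty$, then $\|x_n\|\to+\infty$ and no point $u$ satisfies the inequalities in (3.3) for all $n$. Hence $F=\varnothing$, which is (b).

If $r<+\infty$, the orbit lies in the closed ball $B$ with center $x_0$ and radius $r$, so it has a weak cluster point $z\in B$. Summing (4.2) gives (4.1), whence $z\in F$ by coherence. Now (3.3) gives

$$(\forall u\in F\cap B)\quad\|u-x_n\|^2\le r^2-r_n^2\to0.\tag{4.3}$$

Therefore $x_n\to z$ and $F\cap B=\{z\}$. As $B$ is centered at $x_0$, this means that $z=P_Fx_0$, which is (a). □

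**Remark 4.3** Inequality (3.3) is the computation [3, (3.10)–(3.11)] with an arbitrary $u\in C_n$ in place of $x_{n+1}$, so it adds no work. The following parts of the original proof have disappeared.

1. The proof that $F$ is closed and convex [3, Prop. 2.6]. Here the existence and uniqueness of $P_Fx_0$ are conclusions.
2. The identification of all weak cluster points and the proof of weak convergence [3, Thm. 3.5(iv)].
3. The passage from weak to strong convergence [3, (3.8)–(3.9)].
4. The second use of coherence, in an argument by contradiction for $F=\varnothing$ [3, Thm. 4.2(ii)].

**Remark 4.4** The shortest form of the usual ending known to us skips weak convergence as well. With $p=P_Fx_0$, one derives $\|x_n-p\|^2\le2\langle x_n-p\mid x_0-p\rangle$ from (1.2). One then bounds the upper limit of the right-hand side by $0$, because all weak cluster points lie in $F\subset H(x_0,p)$.

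This variant still needs the inclusion $F\subset C_n$ and (4.2). In addition, it needs the closedness and convexity of $F$, the projection theorem for $F$, a further norm expansion, and a subsequence realizing the upper limit. It also needs information on all weak cluster points, which cannot be avoided when only (1.2) is retained. For instance, with $\mathcal H=\mathbb R$ and $F=\{1\}$, the divergent sequence $x_n=(-1)^n(1-2^{-n})$ satisfies (1.2) and has a cluster point in $F$.

## 5 Consequences of the proof

The proof of Theorem 4.2(ii) uses only one cluster point, and so it gives more than was stated.

**Corollary 5.1** *Let $(T_n)_{n\ge0}$ be a sequence in $\mathfrak T$ such that every bounded sequence satisfying (4.1) has at least one weak cluster point in $F$. Then the conclusion of Theorem 4.2(ii) holds.*

*Proof.* Coherence was used only in the case $r<+\infty$. In that case, choose the weak cluster point $z$ in $F$. It lies in $B$ because closed balls are weakly closed, and (4.3) applies as before. □

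This hypothesis is strictly weaker than coherence. In fact, it does not even ensure weak convergence of the Fejér-monotone method. The next example uses the familiar device of slowly turning projections, which also underlies [13].

**Example 5.2** Let $(e_k)_{k\ge0}$ be an orthonormal sequence. Construct unit vectors $(u_n)_{n\ge0}$ as follows. Start at $u_0=e_0$ and, for $k=1,2,\ldots$ in turn, move along the quarter circle from $e_0$ to $e_k$ in $2^k$ equal steps, then return in the same way. The angles $\theta_n$ between $u_n$ and $u_{n+1}$ are at most $\pi/4$ and are square summable. Hence $c=\prod_{n\ge0}\cos\theta_n>0$.

Let $T_n$ be the projector onto $\mathbb Ru_{n+1}$. Then $T_n\in\mathfrak T$ by (1.3), and $F=\{0\}$. For $k\ge1$, define $n_k$ by $u_{n_k+1}=e_k$. If $(y_n)_{n\ge0}$ is bounded and satisfies (4.1), then $T_{n_k}y_{n_k}=\langle y_{n_k}\mid e_k\rangle e_k\rightharpoonup0$, and so $y_{n_k}\rightharpoonup0$. By Corollary 5.1, every orbit of Algorithm 3.1 converges strongly to $0$.

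On the other hand, Algorithm 2.2 with $\varepsilon=1$ and $x_0=e_0$ produces $x_n=\big(\prod_{j<n}\cos\theta_j\big)u_n$. This sequence has the distinct weak cluster points $0$ and $ce_0$.

We close with the proximal point method. When a zero exists, the condition $\inf_n\gamma_n>0$ of [3, Cor. 6.2(ii)] can be relaxed to the one that Brézis and Lions [8] used for weak convergence. Recall that the resolvents of a maximal monotone operator are single-valued and defined everywhere, and that its graph is sequentially closed in the weak × strong topology [7, Props. 2.2 and 2.5].

**Corollary 5.3** *Let $A\colon\mathcal H\to2^{\mathcal H}$ be maximal monotone with $A^{-1}0\ne\varnothing$, and let $(\gamma_n)_{n\ge0}$ be a sequence in $]0,+\infty[$ with $\sum_{n\ge0}\gamma_n^2=+\infty$. Then every orbit of Algorithm 3.1 with $T_n=(\mathrm{Id}+\gamma_nA)^{-1}$ is infinite and converges strongly to $P_{A^{-1}0}\,x_0$.*

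*Proof.* We have $\operatorname{Fix}T_n=A^{-1}0$ and $(x-T_nx)/\gamma_n\in AT_nx$ for every $x$, so monotonicity gives $T_n\in\mathfrak T$.

Let $(y_n)_{n\ge0}$ be a bounded sequence satisfying (4.1), and put $w_n=(y_n-T_ny_n)/\gamma_n\in AT_ny_n$. Then $\sum_{n\ge0}\gamma_n^2\|w_n\|^2<+\infty$, so $\liminf_n\|w_n\|=0$. Along a subsequence we therefore have $w_n\to0$ and $y_n\rightharpoonup y$ for some $y$, and hence $T_ny_n\rightharpoonup y$. Thus $0\in Ay$, and Corollary 5.1 applies. □

## References

[1] Alotaibi, A., P.L. Combettes, N. Shahzad (2015). Best approximation from the Kuhn-Tucker set of composite monotone inclusions. *Numer. Funct. Anal. Optim.* **36** 1513–1532. arXiv:1401.8005.

[2] Bauschke, H.H., J. Chen, X. Wang (2012). A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition. arXiv:1211.1639.

[3] Bauschke, H.H., P.L. Combettes (2001). A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. *Math. Oper. Res.* **26** 248–264.

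[4] Bauschke, H.H., P.L. Combettes (2011). *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 1st ed. Springer, New York.

[5] Beck, A., S. Sabach (2014). A first order method for finding minimal norm-like solutions of convex optimization problems. *Math. Programming* **147** 25–46.

[6] Bregman, L.M. (1965). The method of successive projection for finding a common point of convex sets. *Soviet Math. Dokl.* **6** 688–692.

[7] Brézis, H. (1973). *Opérateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert.* North-Holland/Elsevier, New York.

[8] Brézis, H., P.L. Lions (1978). Produits infinis de résolvantes. *Israel J. Math.* **29** 329–345.

[9] Browder, F.E. (1967). Convergence theorems for sequences of nonlinear operators in Banach spaces. *Math. Z.* **100** 201–225.

[10] Combettes, P.L. (2000). Strong convergence of block-iterative outer approximation methods for convex optimization. *SIAM J. Control Optim.* **38** 538–565.

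[11] Combettes, P.L. (2024). The geometry of monotone operator splitting methods. *Acta Numer.* **33** 487–632.

[12] Haugazeau, Y. (1968). *Sur les Inéquations Variationnelles et la Minimisation de Fonctionnelles Convexes.* Thèse, Université de Paris.

[13] Hundal, H.S. (2004). An alternating projection that does not converge in norm. *Nonlinear Anal.* **57** 35–61.

[14] Madariaga, J.I. (2026). An abstract stochastic Haugazeau method for best approximation. arXiv:2603.00891.

[15] Martinez-Yanes, C., H.-K. Xu (2006). Strong convergence of the CQ method for fixed point iteration processes. *Nonlinear Anal.* **64** 2400–2411.

[16] Opial, Z. (1967). Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc.* **73** 591–597.

[17] Pang, C.H.J. (2015). First order constrained optimization algorithms with feasibility updates. arXiv:1506.08247.

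[18] Solodov, M.V., B.F. Svaiter (2000). Forcing strong convergence of proximal point iterations in a Hilbert space. *Math. Programming* **87** 189–202.
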